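# Complete Identification of Causal Effects with Arbitrary Expert Knowledge under Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert knowledge is used to narrow a Markov equivalence class of maximal ancestral graphs (MAGs) in the hope that a causal effect becomes identifiable. We determine exactly when it does. The knowledge may select *any* set of Markov equivalent MAGs, and may also exclude confounding between groups of variables. First, we give a necessary and sufficient graphical criterion for nonparametric identification of joint causal effects among discrete variables. Second, we show that whenever the criterion holds, the ordinary ID algorithm applied to any one of the remaining MAGs returns a formula that is correct for every causal diagram the expert allows. Third, we give an algorithm for checking the criterion. It handles all orientation knowledge, and takes polynomial time when no partially directed edge is declared bidirected. This answers the identification question for restricted essential ancestral graphs left open by Venkateswaran and Perković (2024).

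## 1 Introduction

We consider causal effect identification when some variables are unobserved and the graph is only partly known. Conditional independences determine the causal MAG up to Markov equivalence, and the class is summarized by an essential ancestral graph, also called a PAG. For example, suppose that the data yield

u ∘–∘ x,  x ∘→ w,  w ↔ y,  u ∘→ y.

The effect of x on (w, y) is not identifiable from this graph. Now let an expert assert that x does not cause w. This forces x ↔ w and x → u → y, and the effect becomes

P(w, y | do(x)) = Σ_u P(u | x) Σ_{x′} P(x′, w) P(y | u, x′, w).  (1)

No covariate adjustment identifies this effect.

Here a single MAG survives. Usually many do, each stands for many causal diagrams, and identification requires one answer that is right for all of them. Venkateswaran and Perković (2024) study the edge marks shared by the survivors, which form the *restricted essential ancestral graph*. Identification motivates their work, but they leave it open. Wang and Zhou (2026) have since shown that restricted classes can be very irregular: after one expert arrowhead, finding all shared marks is NP-hard.

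Existing complete results rely on more regular classes. The IDP algorithm treats an entire equivalence class (Jaber et al., 2019, 2022), and Chen and Mooij (2026) give a complete algorithm that allows selection bias. Such methods use structural properties of PAGs. Key properties of this kind survive tiered and local knowledge (Andrews et al., 2020; Wang et al., 2022), but general orientation knowledge destroys them. The method of Hyttinen et al. (2015) accepts general knowledge, but searches over graphs with a constraint solver and provides no graphical criterion.

Without latent variables, the problem is well understood. Meek (1995) shows how to incorporate knowledge, and Perković (2020) characterizes the effects that then become identifiable. See also Fang et al. (2022) and LaPlante and Perković (2025).

Our main result, Theorem 7, assumes nothing about the form of the restricted class. It therefore covers all orientation knowledge, ancestral statements about nonadjacent variables, and logical combinations of these. Its proof compares two MAGs directly and needs no other member of the class.

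Section 2 fixes notation. Section 3 studies the causal diagrams behind an equivalence class. Section 4 presents the criterion, Section 5 the algorithm, and Section 6 the remaining questions. Full proofs are in the supplement.

## 2 Preliminaries

We assume no selection bias. Results quoted from the literature are stated as (E1)–(E7) in Supplement A.

**Diagrams and paths.** A *diagram* is a graph on a finite node set V with directed and bidirected edges and no directed cycle. A pair of nodes may carry both kinds of edge. Every node is its own ancestor and descendant. A set is *bidirected-connected* if the bidirected edges among its nodes connect it. The maximal such sets are *districts*.

The symbol • stands for any edge mark. A *collider path* is a path, possibly a single edge, with arrowheads on both sides of each interior node. It is *into* an endpoint if it has an arrowhead there. A collider walk between distinct nodes can be shortened to a collider path, keeping any arrowheads at its endpoints. We do this without comment. A path is *chordless* if only its consecutive nodes are adjacent.

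**MAGs.** An *inducing path* between a and b is a collider path inside the ancestor set An({a, b}). The *MAG of* a diagram D joins a and b if D has an inducing path between them. The mark at a is a tail if a ∈ An(b), and an arrowhead otherwise. This graph has the same m-separations and ancestral relations as D (Richardson and Spirtes, 2002). A MAG is itself a diagram. Diagrams with the same m-separations are *Markov equivalent*.

**Summary graphs.** The *summary graph* of a nonempty set of equivalent MAGs keeps the marks that they share and has circles elsewhere. The summary graph of a whole class is its *essential ancestral graph* G, and [G] denotes the class. A path ⟨v₁, …, v_k⟩ in a summary graph is *possibly directed* if the graph has no edge v_i ←• v_j with i < j.

**The order ⪯.** Write a ⪯ b if a = b, or if G has a path from a to b on which no edge has an arrowhead at its end nearer a. The equivalence classes of this preorder are *buckets*. A path is *low* if each of its nodes is ⪯ one of its endpoints.

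**Visible edges.** An edge a → b of a MAG is *visible* if some node other than b, and not adjacent to b, has a collider path into a whose interior nodes are parents of b.

**Models and formulas.** A *model* on D gives each node a finite state space. It has independent latent variables, each feeding a single node or a set of nodes pairwise joined by bidirected edges. Each node is a function of its parents and the latent variables feeding it. We require the observational distribution P to be strictly positive. For fixed state spaces, 𝒫(D) is the set of these distributions.

Fix disjoint sets X of *treatments* and Y of outcomes. The *effect* is P(Y | do(X)). A *formula* is a rational function of P that is defined at every positive P. It is *valid for D* if it equals the effect in every model on D.

**Proper paths and hedges.** A path from X to Y is *proper* if only its first node is in X. Let R(D) be the set of nodes with a directed path to Y that avoids X, including the nodes of Y. A *hedge* is a pair of nonempty bidirected-connected sets F′ ⊆ F such that F′ ⊆ R(D), F meets X, and every node of F∖F′ has a child in F. The effect is identifiable in a single diagram exactly when there is no hedge (E6).

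## 3 Causal Diagrams in a Markov Equivalence Class

We first give a test for membership in the class that also applies to diagrams that are not ancestral.

**Lemma 1.**

(a) In a diagram whose MAG is in [G], the endpoints of every low collider path are adjacent in G.

(b) Let D have the adjacencies of G, with a ⪯ b for each of its edges a → b. If the endpoints of every low collider path of D are adjacent, then the MAG of D is in [G].

**Lemma 2.** Let D have MAG M ∈ [G]. Then D ∪ M has MAG M and the same districts as D. If a low bidirected path joins a and b in D, then D ∪ M ∪ {a ↔ b} also has MAG M.

A diagram may have a hedge although its MAG has none. The next lemma shows that this has only one cause. It is a counterpart, for a single diagram, of the two obstructions that Jaber et al. (2019) find in PAGs. Say that a is *tied* to b ≠ a if a bidirected path inside An(b) joins them.

**Lemma 3.** Suppose that D has a hedge and its MAG M has none. Then M has an edge x → w, with x ∈ X and w ∈ R(M), such that x is tied to w in D.

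Read as a causal diagram, a MAG can impose equality constraints beyond conditional independence, and a valid formula may depend on them. We need these constraints to be shared by the whole class.

**Theorem 4.** Let M be a MAG and D a diagram Markov equivalent to M. Every polynomial that vanishes on 𝒫(M) vanishes on 𝒫(D). Consequently:

(a) Formulas that agree on 𝒫(M) agree on 𝒫(D).

(b) If D contains M and has no hedge, then every formula valid for M is valid for D.

## 4 Expert Knowledge and the Identification Criterion

**Definition 5 (Expert knowledge).** Expert knowledge is a pair (𝓜, Π). Here Π is a partition of V into *blocks*, and 𝓜 ⊆ [G] is any nonempty set of MAGs whose bidirected edges lie within blocks. A diagram is *consistent* with the knowledge if its MAG is in 𝓜 and its bidirected edges lie within blocks. We call the elements of 𝓜 *members* and write G′ for their summary graph.

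In the setting of Venkateswaran and Perković (2024), Π has one block, 𝓜 is cut out by statements a → b and a •→ b, and G′ is the restricted essential ancestral graph. A finer partition asserts that different blocks share no latent cause. Singleton blocks express causal sufficiency.

**Definition 6 (Identifiability).** The effect is *identifiable* given (𝓜, Π) if any two models on consistent diagrams that have the same observational distribution have the same effect.

**Theorem 7.** The effect is identifiable given (𝓜, Π) if and only if the following hold.

- **(C1)** Every proper possibly directed path from X to Y in G′ starts with a directed edge out of X.
- **(C2)** In every member, the first edge of every proper directed path from X to Y is visible or joins different blocks.
- **(C3)** At least one member has no hedge.

In that case no member has a hedge, and every formula valid for one member is valid for all consistent diagrams.

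Conditions (C1) and (C2) are forms of the amenability condition used for covariate adjustment (Perković et al., 2018). Once they hold, the expert's uncertainty plays no further role: one may pick any member and treat it as the true causal diagram.

With singleton blocks, (C2) and (C3) are automatic, and (C1) is the criterion of Perković (2020). With 𝓜 = [G] and one block, the theorem characterizes the effects that IDP identifies.

**Example 1.** In the example of Section 1, take X = {x} and Y = {w, y}. The edge x → u is visible because of w ↔ x. There is no hedge, since x has no child in its district. Hence Theorem 7 applies, and the ID algorithm gives (1).

**Example 2.** It is not enough to inspect the directed paths of the members. Take singleton blocks, and let 𝓜 consist of the two complete DAGs with orders (w, x, y) and (x, y, w). In both, x → y is the only directed path from x to y. Yet the effects are Σ_w P(y | x, w)P(w) and P(y | x), respectively. Condition (C1) detects this through the path x ∘–∘ w ∘–∘ y, which is directed in neither member.

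### 4.1 Transferring Formulas between Two MAGs

The main difficulty is to show that different members give the same answer. Let M and M′ be Markov equivalent MAGs. Let ⊑ be the preorder generated by the directed edges of both. Call (x, w) *initial* if x ∈ X and, for some N ∈ {M, M′}, the edge x → w is in N and w ∈ R(N).

**Definition 8 (Concordant pair).** The pair (M, M′) is *concordant* if every initial (x, w) satisfies the following.

- **(H1)** The edge x → w is in both MAGs.
- **(H2)** Neither MAG has a collider path between x and w that is into x and has all its nodes ⊑ w.
- **(H3)** If x → w ← u in N ∈ {M, M′}, where w ∈ R(N) and u ∉ X is adjacent to x, then the edge between x and u has the same mark at x in both MAGs.

**Theorem 9.** The two MAGs of a concordant pair have the same valid formulas.

**Proof sketch of Theorem 9.** We shrink both MAGs together. If a node outside Y is childless in one, we delete it from both. In the other MAG this creates latent confounding, which Lemma 3 and concordance show to be harmless.

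If no such node exists, we split a carefully chosen treatment x, in the spirit of Richardson and Robins (2013). A new source x\* takes over the edges to the children that x has in M. We prove that the two split graphs are again equivalent MAGs. Now x is childless in one of them and can be deleted.

Eventually no treatment has an arrowhead, and P(Y | X) is valid for both graphs. Theorem 4 carries the agreement back through the reductions. ∎

## 5 Checking the Criterion

Condition (C2) quantifies over all members, and G′ can be hard to compute. Since Theorem 7 holds for arbitrary sets, however, we may divide 𝓜 into tractable parts.

**Definition 10 (Basic knowledge).** A set of *basic knowledge* consists of cuts and pieces.

- A *cut* S ⊆ V asserts that no node in S has a child outside S.
- A *piece* is a statement a → b or a •→ b about an edge.

Let H be the summary graph of the MAGs in [G] that obey the cuts. We require each piece a •→ b to lie on a ∘–∘ edge of H or to repeat an arrowhead of H.

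**Theorem 11.** Let 𝓜 consist of the MAGs in [G] whose bidirected edges lie within the blocks of Π and that satisfy at least one of m sets of basic knowledge. Algorithm 1 decides whether 𝓜 is empty. If it is not, the algorithm decides identifiability and returns a valid formula when one exists. It takes polynomial time per set.

The algorithm uses a subroutine from Supplement D that *builds* a member satisfying some added constraints, or reports that there is none.

**Algorithm 1** (`identifyWithKnowledge`). Perform Steps 1–3 for each set of basic knowledge, completing each step for all sets before the next.

1. Discard the set if it has no member. For each ordered adjacent pair (a, b), try to build a member with a → b. Together, these tests give the arrowheads of G′.
2. For each edge between x ∈ X and w ∉ X, and each choice of a further neighbor w′ of w or of none, try to build a member with x → w, with w → w′, and with the rank constraint of Lemma 16(c). If a result violates (C2), return FAIL.
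3. Find the first edges ⟨x, w⟩ of proper possibly directed paths. Return FAIL if, for one of them, H has an arrowhead at x, or H has x ∘–∘ w and a member with w •→ x can be built.
4. Run the ID algorithm on any member.

**Corollary 12.** Let 𝓜 be given by arbitrary orientation knowledge, and let Π be any partition.

(a) If the knowledge declares no ∘→ edge of G bidirected, identifiability is decidable in polynomial time.

(b) In general it is decidable in time 2^k · poly(|V|), where k counts the circles of G at nodes b that receive a piece a •→ b.

## 6 Discussion

Theorem 7 separates two tasks. Expert knowledge has to settle the direction and the confounding of the first edges of causal paths. Everything else is identification in one known diagram, so estimators designed for a known diagram target the correct quantity.

Several questions remain. Finite state spaces enter through Theorem 4, and we have not proved the criterion for continuous variables. We do not treat conditional effects or selection bias. Finally, the running time in Corollary 12(b) is exponential in k, and we do not claim that it is optimal.

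---

# Supplement

## A Existing Results

**(E1)** (Richardson, 2003.) Let A contain a and b and be closed under ancestors. Then A∖{a, b} m-separates a and b if and only if no collider path inside A joins them.

**(E2)** Equivalent MAGs have the same adjacencies and minimal collider paths, and conversely (Zhao et al., 2005). A minimal collider path joins nonadjacent nodes and has no shorter subsequence that is a collider path between them. Hence induced subgraphs of equivalent MAGs are equivalent MAGs.

Also, two MAGs with the same adjacencies are equivalent if each nonadjacent pair has a set that m-separates it in both. Indeed, such a set determines the collider status of unshielded triples and discriminated nodes (Spirtes and Richardson, 1996).

**(E3)** (Zhang, 2008a.) An essential ancestral graph has these properties.

(a) If a •→ b ∘–• c, then a •→ c.

(b) If a ⪯ b and the two are adjacent, their edge has no arrowhead at a.

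(c) Turning each ∘→ into →, and orienting the ∘–∘ edges acyclically without unshielded colliders, is always possible and gives a MAG in the class.

(d) Its arrowheads can be computed in polynomial time from the adjacencies and one separating set per nonadjacent pair.

By (b), the edges inside buckets are exactly the ∘–∘ edges. Applying (a) along such edges, and then (b), gives:

**(U)** If a •→ b and b′ is in the bucket of b, then a •→ b′. If a ↔ b, then a ↔ b′.

**(E4)** (Zhang and Spirtes, 2005.) Two equivalent MAGs are connected through equivalent MAGs by steps that exchange a → b with a ↔ b on one edge.

**(E5)** (Zhang, 2008b, Lemmas 9 and 10.) An edge a → b of a MAG M is visible if and only if no diagram with MAG M contains a ↔ b.

**(E6)** (Shpitser and Pearl, 2006; Huang and Valtorta, 2006.) If a diagram has a hedge, the effect is not identifiable in it. Otherwise, the ID algorithm returns a valid formula in polynomial time.

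**(E7)** For finite state spaces, the distributions generated by a diagram lie in its nested Markov model, and the two sets have the same Zariski closure (Evans, 2018).

The nested model of D equals that of its maximal arid projection D† (Shpitser et al., 2018; restated in Evans, 2021, Theorem 4.5). To define D†, let ⟨B⟩ be the largest set in whose induced subgraph every node has a directed path to B and a bidirected path to B. Then a → b is in D† if a is a parent of a node of ⟨{b}⟩. If neither directed edge is present and ⟨{a, b}⟩ is bidirected-connected, then a ↔ b is in D†.

## B Supplement to Section 3

**Proof of Lemma 1.** Let a and b be nonadjacent in G, and let A = {v : v ⪯ a or v ⪯ b}. This set is closed under ancestors in every diagram covered by (a) or (b). By (E1), such a diagram has a low collider path between a and b exactly when A∖{a, b} fails to m-separate them.

(a) It therefore suffices to treat the MAG L of (E3c). Suppose that L has such a path. By (E2), a subsequence is a collider path in G.

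For each interior node q, take a path witnessing q ⪯ a or q ⪯ b. Replace q by the last node q′ of that path in the bucket of q. By (U), the result is a collider walk in G, and hence in L.

By (U) and (E3b), the last nodes of successive buckets on the witnessing path are joined by directed edges in L. Thus every q′ is an ancestor of a or b in L. This gives an inducing path between nonadjacent nodes of a MAG, a contradiction.

(b) The set A∖{a, b} separates a and b in both D and L. So the MAG of D has the adjacencies of G, and (E2) applies. ∎

**Proof of Lemma 2.** An inducing path between a and b that is not into b makes b an ancestor of a. Hence each edge of M can be replaced by a low collider path of D that has an arrowhead wherever the edge has one. Bidirected edges are replaced by bidirected paths, so districts are unchanged. The added edge a ↔ b can be replaced in the same way.

A low collider path of the enlarged diagram thus yields one in D with the same endpoints. By Lemma 1, the enlarged diagram is equivalent to D. Its ancestral relations are unchanged, so its MAG is M. ∎

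**Proof of Lemma 3.** Being tied is transitive and acyclic. The definition of M gives two observations.

(i) If a is tied to b, then a and all its parents in D are parents of b in M.

(ii) If a bidirected walk of D inside An({a, b}) joins a ≠ b, then a ↔ b is in M, or one of the two is tied to the other.

For a bidirected-connected set F of D, let core(F) consist of its nodes that are tied to no node of F. Each other node of F is tied to a core node. On a bidirected path in F, replace each non-core node by such a core node. By (ii), consecutive nodes are then equal or joined by a bidirected edge of M. So core(F) is bidirected-connected in M.

Let (F′, F) be a hedge of D. Let K be the district containing core(F′) in the subgraph of M induced by F. We claim that K contains core(F).

Otherwise the two are disjoint. Take v ∈ K, tied to some b ∈ core(F). If v′ ∈ K and v′ ↔ v is in M, then (ii) applies to v′ and b. We cannot have v′ ↔ b, since b ∉ K, and b is not tied to v′. So v′ is tied to b. Hence all of K is tied to b, and every node of F′ is a proper ancestor of b. But every node of F is an ancestor of a node of F′. This contradiction proves the claim.

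By (i), every node of F∖F′ has a child in core(F) in M. Likewise, every node of F′∖core(F′) has a child in core(F′). Since (core(F′), K) is not a hedge of M, the set K avoids X. Therefore K ⊆ R(M).

Any x ∈ F ∩ X now lies outside core(F), so it is tied to some w ∈ core(F) ⊆ R(M). By (i), x → w is in M. ∎

**Proof of Theorem 4.** Let Z(D) be the Zariski closure of 𝒫(D). Restricting to positive distributions does not change this closure, since small independent noise can be added to each node.

First let D contain its MAG M. We check that D† = M.

- The nodes of ⟨{b}⟩ other than b are tied to b. By (i) above, and since M ⊆ D, the directed edges of D† are those of M.
- If ⟨{a, b}⟩ is bidirected-connected, it contains an inducing path, so a and b are adjacent in M. If a ↔ b is in M, then ⟨{a, b}⟩ is bidirected-connected.

Thus Z(D) = Z(M) by (E7).

Next let M₁ and M₂ be equivalent MAGs that differ only in having a → b and a ↔ b, respectively. Every collider path of M₁ ∪ M₂ gives one in M₂ on the same nodes. By Lemma 1, M₁ ∪ M₂ has MAG M₁. Hence Z(M₂) ⊆ Z(M₁ ∪ M₂) = Z(M₁).

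For the reverse inclusion, let D₂ be M₂ with c ↔ b added for each edge c ↔ a, c ≠ b. Since a ⪯ b, Lemma 2 shows that D₂ has MAG M₂. Each parent c of a is adjacent to b, by Lemma 1(a) applied to c → a ↔ b. It is a parent of b because M₁ is ancestral.

Given a model on M₁, feed the latent inputs of a to b as well, and let b recompute a. This is a model on D₂ with the same distribution. So Z(M₁) ⊆ Z(D₂) = Z(M₂).

By (E4), Z is constant on the equivalence class. For any equivalent diagram D with MAG N, we get Z(D) ⊆ Z(D ∪ N) = Z(N) = Z(M).

Part (a) follows by clearing denominators. For (b), a formula valid for D exists by (E6). It is also valid for the subgraph M, so (a) applies. ∎

## C Supplement to Section 4

Say that a pair *transfers* if its two MAGs have the same valid formulas. A treatment is *active* if it has an arrowhead in at least one of them. The preorder ⊑ is contained in the order ⪯ of the pair's equivalence class, so Lemma 1(a) can be used with ⊑.

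### C.1 Supporting Results for Theorem 9

**Lemma 13 (Deletion).** Let (N, N′) be concordant, and let s ∉ Y be childless in N. Then (N−s, N′−s) is concordant for the treatments X∖{s}. If it transfers, so does (N, N′).

**Proof.** The smaller graphs are equivalent by (E2). They inherit (H1)–(H3), because R and ⊑ can only shrink.

*Claim: a formula g valid for N′−s is valid for N′ when applied to the margin on V∖{s}.*

If s ∈ X, then s has no child in R(N′) by (H1), so intervening on s does not alter the effect.

Let D be the latent projection of N′ onto V∖{s}. It adds to N′−s the edge p → c whenever p → s → c, and the edge c ↔ c′ whenever c ← s → c′ or c ← s ↔ c′. A model on N′ gives a model on D with the same margin and effect.

The m-separations of D are those of N′, and hence of N, among V∖{s}. As s is childless in N, they are those of N−s, and hence of N′−s. The ancestral relations of D are those of N′. So D has MAG N′−s, which has no hedge. By Theorem 4(b), it suffices to show that D has no hedge.

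Suppose that it has one. By Lemma 3, some treatment x is tied in D to some w ∈ R(N′−s), along a bidirected path π. Because N′ is ancestral, the last edge of π is not in N′, and it does not arise from q ← s ↔ w. So s → w is in N′. Then s ∉ X by (H1), and s ∈ R(N′).

Follow π from x up to its first edge that is not in N′. This gives a collider path of N′ into x,

x ↔ q₁ ↔ ⋯ ↔ q_k ←• s,  k ≥ 0,  (2)

which reads x ←• s when k = 0. Every q_i is tied to w in D, so all nodes of (2) are parents of w in N′. Replacing x by the last treatment on (2), we may assume that no q_i is in X.

No q_i is a child of x in N′. Otherwise ({q₁, …, q_k}, {x, q₁, …, q_k}) would be a hedge of N′−s. By (H3), any edge from x to s or to a q_i has the same mark at x in N and N′.

Now thin (2) by repeatedly dropping an interior node that is ⊑ one of its two current neighbors in the sequence. Each dropped node is ⊑ one of the two survivors enclosing it. So consecutive survivors are adjacent, by Lemma 1(a). When the process stops, each interior survivor has arrowheads on both its edges in both MAGs. There are two cases.

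- No interior node survives and x → s. Then (x, s) is initial and all nodes of (2) are ⊑ s. This contradicts (H2).
- Otherwise, the first edge between survivors is into x. Since s has only arrowheads in N, the survivors form a bidirected path from x to s in N. Appending s ←• w contradicts (H2) for (x, w).

This proves the claim. The same statement holds trivially for N.

Now let f be valid for one of N and N′. Define g by applying f to the product of a distribution on V∖{s} with the uniform distribution on s. Then g is valid for the corresponding smaller graph, and by assumption for both smaller graphs. By the claim, g is valid for both N and N′. Theorem 4(a), applied to f and g, shows that f is too. ∎

**Lemma 14 (Splitting).** Let (M, M′) be concordant. Suppose that some treatment is active and that every node is an ancestor of Y in both MAGs. Then there are an active treatment x and a concordant pair (M\*, M′\*) on V ∪ {x\*}, with treatments X ∪ {x\*}, such that:

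- x is childless in M\*;
- every active treatment of the new pair is active in the old pair;
- if the new pair transfers, so does the old pair.

**Proof.** Take a ⊑-maximal equivalence class of active treatments. Let x be its last element in a topological order of M. Then no treatment is a proper descendant of x in M, and none lies strictly above x in ⊑.

Let T be the set of children of x in M, and let S be the set of descendants of T in M. Since every node is an ancestor of Y, we have T ⊆ R(M). By (H1), all of T are children of x in M′ too. Similarly,

every node strictly above x in ⊑ belongs to R(M′).  (3)

*Step 1: S is closed under children in M′.*

Suppose that v → u in M′ with v ∈ S and u ∉ S. Choose such a v with a shortest directed path x → ⋯ → v′ → v in M. This path is chordless, and its first edge is the same in M′. Unshielded noncolliders are shared, so the whole path is directed in M′.

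The triple ⟨v′, v, u⟩ is a collider in M but not in M′. Hence v′ and u are adjacent, and v′ → u in M′. By minimality, v′ = x. So v ∈ T, while x → u in M′ and x ←• u in M.

If u → v in M, then u ∈ X contradicts (H1) for (u, v), and u ∉ X contradicts (H3). So u ↔ v in M. Then x ↔ u, because M is ancestral. By (H1), u ∉ R(M′), so (3) gives u ⊑ x. Now x ↔ u ↔ v contradicts (H2).

*Step 2: the split graphs are equivalent MAGs.*

In both graphs, add x\* and replace x → t by x\* → t for every t ∈ T. The results M\* and M′\* are ancestral and have the same adjacencies. Let ⊑\* be their preorder. On V it is contained in ⊑.

We show that neither graph has a collider path between nonadjacent nodes a and b with every node ⊑\* a or ⊑\* b. By (E1), each nonadjacent pair then has a common separating set. So both graphs are maximal, and (E2) gives equivalence.

The node x\* cannot be interior to such a path. There are three possibilities for the endpoints.

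1. *They are nonadjacent nodes of M.* This contradicts Lemma 1(a).

2. *They are x\* and some b ∉ T.* The node after x\* is some t ∈ T, and t ⊑ b. By Step 1, b ∈ S∖T, so b is distinct from x and not adjacent to it. Replacing x\* by x contradicts Lemma 1(a).

3. *They are x and some t ∈ T.* All nodes of the path are ⊑ t. By (H2), the path starts with x → q for some q ∉ T. So it lies in M′, while x ←• q in M and q ∉ S. By Lemma 1(a), q is adjacent to t, and hence q •→ t in M.
   - If q ↔ t in M, then x ↔ q ↔ t contradicts (H2).
   - If q → t and q ∉ X, then (H3) fails.
   - If q → t and q ∈ X, then (q, t) is initial, and the subpath from q to t contradicts (H2).

*Step 3: concordance.*

The sets R are unchanged. By (H1), all initial pairs at x have moved to x\*. They satisfy (H1)–(H3) because x\* has no arrowheads. The other initial pairs inherit these conditions. No treatment becomes active, and x is childless in M\*.

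*Step 4: transfer.*

For a positive distribution P\* on V ∪ {x\*}, define δ(P\*) at each configuration of V by conditioning on x\* taking the value that x has in that configuration, and then normalizing. This is a rational map into the positive distributions.

Given a model on a split graph, let the nodes of T read x in place of x\*. The result is a model on the original graph with distribution δ(P\*). Its effect equals that of the split model, with the value of x read from x\*. So if f is valid for one original MAG, then f∘δ is valid for its split graph, and by assumption for both split graphs.

Now take a model on the other original MAG. Independently at each node, replace its output by uniform noise with probability ε. Split this model, taking x\* uniform. The split model is positive, so f returns the correct effect for the perturbed model. Letting ε → 0 completes the proof. ∎

### C.2 Main Results

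**Proof of Theorem 9.** We use induction, first on the number of active treatments and then on |V|.

If no treatment is active, P(Y | X) is valid for both MAGs, and Theorem 4(a) finishes the proof. If a node outside Y is childless in either MAG, apply Lemma 13.

Otherwise, every node is an ancestor of Y in both, and Lemma 14 applies. Deleting x from the split pair leaves fewer active treatments. By induction and Lemma 13, the split pair transfers. Hence so does the original pair. ∎

**Proof of Theorem 7.** We use two observations.

(α) Suppose that a member M has x → w with x ∈ X and w ∈ R(M). If a low bidirected path joins x and w in a consistent diagram with MAG M, then (C2) fails. Indeed, the two nodes share a block, and the edge is invisible by Lemma 2 and (E5).

(β) A chordless possibly directed path of G′ has no collider in any member, since unshielded colliders are shared. So if one of its edges has a forward arrowhead in a member, all later edges are directed forward in that member.

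*Sufficiency.* Assume (C1)–(C3). We show that any two members are concordant.

A proper directed path in a member is possibly directed in G′, so (C1) gives (H1).

For (H3), suppose that the mark at x on the edge to u differs. Follow ⟨x, u, w⟩ by a directed path of N from w to Y that avoids X. For every pair of nodes on this path except (x, u), the earlier is an ancestor of the later in N. So the path is possibly directed in G′ and starts with a circle, contrary to (C1).

For (H2), we prove a stronger statement. No first edge ⟨x, w₁⟩ of a proper possibly directed path admits, in any member M, a collider path between x and w₁ that is into x and has all nodes ⪯ w₁.

Take a counterexample with a shortest path ⟨x, w₁, …, w_k⟩. Then ⟨w₁, …, w_k⟩ is chordless. By (C1), x → w₁, so the collider path has the form x ↔ q₁ ↔ ⋯ ↔ q_r ←• w₁ with r ≥ 1. Each q_i is adjacent to w₁ by Lemma 1(a).

If the last edge is not bidirected, let i be least with w₁ → q_i. The predecessor of q_i is not an ancestor of w₁, as M is ancestral. Hence i ≥ 2 and q_{i−1} ↔ w₁. In either case, a low bidirected path joins x and w₁ in M.

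By (α), w₁ ∉ R(M). By (β), k ≥ 2 and w₁ ←• w₂ in M. Appending this edge gives a collider path from x to w₂ that is into x and has all nodes ⪯ w₂. So x is adjacent to w₂, and ⟨x, w₂, …, w_k⟩ is a shorter counterexample. This proves (H2).

By (C3) and (E6), some member has a valid formula. By Theorem 9, any formula f valid for one member is valid for all, so no member has a hedge.

Let D be consistent, with MAG M. Then D ∪ M is consistent by Lemma 2. It has no hedge, by Lemma 3 and (α). By Theorem 4(b), f is valid for D ∪ M, and hence for D.

*Necessity.* Members are consistent diagrams, so (C3) is necessary by (E6).

Suppose that (C2) fails at x → w in M. By (E5), some diagram D with MAG M contains x ↔ w. The diagram M ∪ {x ↔ w} lies between M and D ∪ M, so it also has MAG M. It is consistent and has the hedge ({w}, {x, w}).

Finally, suppose that (C2) holds and (C1) fails. Take a shortest violating path p = ⟨x, w₁, …, w_k⟩. Its first mark is a circle, and ⟨w₁, …, w_k⟩ is chordless. By minimality, any edge between x and w_j with j ≥ 2 is x → w_j in every member.

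Let P make the nodes of p a Markov chain of uniform bits in which neighbors agree with probability 3/4. Let all other nodes be independent uniform bits. We generate P by two models with different effects.

*First model.* Take a member with x ←• w₁. We claim that

p has no collider in any such member.  (4)

By (β), only w₁ could be one. It would have to be shielded, so x → w₂. The ancestral property then gives x ↔ w₁ ↔ w₂. By (β), w₂ has a directed path to Y avoiding X, and (α) contradicts (C2). This proves (4).

Hence the edges of p point away from a single node or a single bidirected edge, and they generate P with no node reading x. In this model, intervening on X leaves w_k uniform.

*Second model.* Take a member with x → w₁. Let j be least such that j = k or w_j → w_{j+1}. By (β), the path is directed from w_j onward. If j > 1, its earlier part is w₁ ← ⋯ ← w_{j−1} ←• w_j.

For i < j, a collider x → w_i ←• w_{i+1} must be shielded, because p is possibly directed. By induction, x is a parent of each of w₁, …, w_j.

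Generate x from private noise. Given x, the nodes w₁, …, w_k form a Markov chain. Generate w_j given x, jointly with w_{j−1} if j > 1, using the edge between them. Then generate the earlier nodes backward given x, and the later nodes forward.

In this model, the effect on w_k is P(w_k | x), which is not uniform. So the effect is not identifiable. ∎

## D Supplement to Section 5

We first encode cuts by auxiliary source nodes, a device familiar from Mooij et al. (2020).

**Lemma 15.** In polynomial time, one can decide whether some MAG in [G] obeys given cuts and, if so, compute the arrowheads of H. The graph H satisfies (E3a), (E3b) and (U), with its own order and buckets.

**Proof.** For M obeying the cuts, add for each cut S_i a source f_i whose children are S_i. The empty set separates f_i from every node not adjacent to it. A nonadjacent pair in V is separated by the set used in Lemma 1, together with all the f_i.

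These sets do not depend on M. So the augmented graphs are equivalent MAGs by (E2). Let Ĝ be their essential ancestral graph.

Conversely, a MAG in [Ĝ] restricts on V to a MAG in [G]. The restriction obeys the cuts, because f_i •→ s ←• a is an unshielded collider for adjacent s ∈ S_i and a ∈ V∖S_i. Hence H is the subgraph of Ĝ induced by V, and it inherits the three properties.

Run (E3d) and (E3c) on these adjacencies and separating sets, and test the restriction of the output. This succeeds exactly when the cuts can be obeyed. ∎

From now on, buckets are those of H, and members are those of one set of basic knowledge. Three *initial checks* are clearly necessary for a member to exist:

- every bidirected edge of H lies within a block;
- no piece a → b meets an arrowhead of H at a;
- no chain of pieces a → ⋯ → b is accompanied by a piece b → a or b •→ a.

For an integer ranking ℓ of a bucket, let N_ℓ(a) consist of a and its neighbors b in the bucket with ℓ(b) ≤ ℓ(a). Call ℓ *admissible* if:

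- every N_ℓ(a) is a clique;
- adjacent nodes of equal rank share a block;
- ℓ(a) ≤ ℓ(b) for every piece a → b or a •→ b inside the bucket.

Given admissible rankings of all buckets, define M_ℓ as follows. Between buckets, keep the arrowheads of H and make all other marks tails. Inside a bucket, direct edges from lower to higher rank. Between equal ranks, put a → b if there is a chain of pieces a → ⋯ → b, and put a ↔ b if there is no chain in either direction.

**Lemma 16.**

(a) Every member M gives each bucket an admissible ranking ℓ_M whose levels are the districts of the subgraph induced by that bucket.

(b) If the initial checks hold, every M_ℓ is a member.

(c) Let M be a member, let x ⪯ w, and suppose that M ∪ {x ↔ w} is equivalent to M. Then ℓ_M satisfies the *rank constraint* that every node of N_ℓ(x) is equal or adjacent to w. Moreover, x → w is invisible in every M_ℓ that contains it and satisfies this constraint.

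**Proof.** (a) Collider paths inside a bucket are low. By Lemma 1(a), each district of the induced subgraph forms a clique together with its parents there.

An outside parent of one node of a district is a parent of all its nodes, since M is ancestral. So contracting the districts leaves an acyclic graph. Rank them in a topological order. All three requirements follow.

(b) Directed paths of M_ℓ go weakly upward in the order of H and, inside a bucket, in rank. A directed path within one rank yields a chain of pieces. Together with (E3b) and the initial checks, this shows that M_ℓ is ancestral and satisfies the pieces, the cuts and Π.

Consider a collider path of M_ℓ.

- Suppose that it stays in one bucket. Adjacent nodes of equal rank have the same set N_ℓ. So its interior nodes share one such set, which contains both endpoints, and the endpoints are adjacent. If the path is into an endpoint x, the other endpoint lies in N_ℓ(x).
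- Otherwise, keep one node from each maximal run within a bucket, including the two endpoints. By (U), this gives a collider walk in H, and hence in every MAG of [G] obeying the cuts. It is into an endpoint whenever the original path is.

In both cases, a low collider path has adjacent endpoints. By Lemma 1(b), M_ℓ is a MAG in [G].

(c) Every other node of N_ℓ(x), for ℓ = ℓ_M, has a collider path into x inside the bucket. Appending x ↔ w and using Lemma 1(a) gives the rank constraint.

Suppose that a collider path from u makes x → w visible in M_ℓ. It cannot stay in one bucket, since then u ∈ N_ℓ(x). So it reduces, as in (b), to a collider walk of M into x. Appending x ↔ w gives a low collider path between the nonadjacent nodes u and w, contrary to Lemma 1(a). ∎

**Building a member.** The rank constraint is a set of strict inequalities ℓ(x) < ℓ(u) between neighbors. We find rankings by a variant of the elimination procedure of Dor and Tarsi (1992).

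Draw an arc from a to b for each weak or strict inequality placing a below b. Each strongly connected component must have constant rank. Fail if one contains a strict arc or meets two blocks.

Then repeatedly remove a component that has no arc to another remaining component, and whose nodes each have a clique as their remaining neighborhood in the bucket. Give the removed components decreasing ranks.

If the process finishes, the ranking meets all requirements. If a suitable ranking exists, its top level among the remaining nodes always contains a removable component, so the process cannot get stuck.

**Proof of Theorem 11.** The pieces added by Algorithm 1 keep the knowledge basic. So each attempt to build a member is decided correctly in polynomial time, and Step 1 is correct.

Suppose that a member M violates (C2) at x → w. Take a shortest directed path ⟨w, w′, …⟩ from w to Y avoiding X. By Lemma 16(a) and (c), Step 2 builds a member for this choice. In that member the chordless path is again directed, and x → w is invisible by Lemma 16(c). So Step 2 decides (C2).

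For Step 3, let A_x be the set of neighbors whose edge to x has an arrowhead at x in G′. An edge ⟨x, w⟩ starts a proper possibly directed path exactly when some member has a directed path from w to Y avoiding X ∪ A_x. By (β), it suffices to inspect one member with w → w′ for each w′, or any member if w ∈ Y.

If Step 3 returns FAIL, then (C1) fails. Conversely, suppose that (C2) holds and (C1) fails. Take a shortest violating path p = ⟨x, w₁, …⟩ and a member M with x ←• w₁. Step 3 detects this unless the graph H belonging to M has x ∘→ w₁.

In that case M has x ↔ w₁, and p is directed from w₁ onward by (4). Add the piece w₁ → w₂ if w₂ exists, and form M_ℓ with ℓ = ℓ_M. Then p is directed in this member. Its first edge lies within a block and is invisible by Lemma 16(c). This contradicts (C2).

So Steps 2 and 3 both pass exactly when (C1) and (C2) hold. Step 4 is then correct by Theorem 7. ∎

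**Proof of Corollary 12.** In (a), the knowledge either contradicts a mark of G or is basic with no cuts.

For (b), enumerate the at most 2^k ways of orienting the k circles in agreement with the knowledge. Each fixes all marks at the nodes concerned. For such a node b, let A be the set of neighbors whose edge has an arrowhead at b. Let S be the set reachable from b in G by paths that avoid A and have no backward arrowhead.

A shortest such path is chordless by (E3b). So it is directed in every MAG with the chosen marks, and S is the descendant set of b in each of them. Conversely, the cut S forces the chosen arrowheads at b.

Each case is therefore described by cuts and pieces of the form a → b. This is basic knowledge, and Theorem 11 applies. ∎
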